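# The Cost of a Dropped Jacobian: An Exponential Separation in Score Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Score Distillation (VSD), the dual-bridge method (DB), and Probability-Flow Distillation (PFD) all have the target as a fixed point. PFD is DB with one Jacobian removed, and on isotropic Gaussians it is the fastest of the three. We show that on multimodal targets, removing this Jacobian can cost exponential time. We work with exact scores, infinitely many particles, and continuous time.

Under the weighting that PFD inherits from DB, both PFD and VSD are trapped in the basins of a loss that depends only on the support of the data. This holds in any dimension, for the identity forward model and for bounded smooth ones. On a Gaussian mixture of small width $\rho$, with the identity forward model, they keep the mode weights of the initialization for time $\exp(\rho^{-\alpha})$. For VSD, no fixed weighting gives even quasi-polynomial worst-case time.

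In contrast, with the identity forward model in one dimension, DB reaches Wasserstein error $\delta$ in time $O(\log(1/\delta))$ from any atomless initialization. This holds for every compactly supported target and its narrow Gaussian smoothings, provided the largest noise level is at least $64$ times the data radius. The rate does not depend on the number, weights, or width of the modes.

## 1 Introduction

Score distillation (Poole et al., 2023) uses a diffusion model for a distribution $p$ to fit the parameters of a differentiable forward model,

$$x_0=g(\theta,\omega),\qquad \omega\sim\xi .$$

The aim is a distribution over $\theta$ under which $x_0$ has law $p$. VSD (Wang et al., 2023) pursues this by moving particles along the difference between the target score and their own score, averaged over noise levels. The same gradient drives Distribution Matching Distillation (Yin et al., 2024).

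Ramanan & Rajagopalan (2026) study two deterministic alternatives. DB carries a particle to a random noise level along the probability-flow ODE (PF-ODE) of the ensemble and returns it along the PF-ODE of the target, following Su et al. (2023) and McAllister et al. (2024). They show that its expected update is an integral of score differences, each multiplied by the Jacobian of the return map. Dropping that Jacobian gives PFD. For isotropic Gaussians, they prove that all three methods converge and that PFD is the fastest. This leaves two questions. What distribution do these methods produce for other targets, and does the Jacobian matter?

Multimodal targets are the natural test. A score at low noise is nearly blind to the weights of separated modes (Wenliang & Kanagawa, 2020; Zhang et al., 2026), and the Wasserstein gradient flow of the unsmoothed KL divergence is metastable (McBride et al., 2026). Those arguments do not settle the matter for distillation, which also uses high noise levels. At such levels the score does see the weights, and this is how diffusion samplers recover them (Dennehy et al., 2026).

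Two recent results are closer. Kim et al. (2026) give a stationary point mass for VSD and note that it does not show failure from smooth densities. For the related drifting flow, Stéphanovitch & Aamari (2026) prove that a single bandwidth is slow, and that averaging over bandwidths restores exponential convergence for targets near a uniform or Gaussian law.

In this work, we show that averaging over noise levels is not enough, and that the Jacobian supplies what is missing. We first prove that, under the weighting inherited from DB, VSD and PFD are trapped for exponentially long times by the distance to the data support. This identifies the law they produce on narrow Gaussian mixtures. We then show that no fixed weighting makes VSD polynomial. Finally, we prove that in one dimension, with a long enough noise range, DB converges globally at a universal exponential rate. On one two-mode target with a standard Gaussian initialization, DB reaches in time $23$ an accuracy that takes VSD and PFD time $\exp(\rho^{-\alpha})$.

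## 2 Preliminaries

### 2.1 Targets and couplings

We use the variance-exploding schedule $\sigma_t=t$ on $[0,1]$. Any other finite noise range reduces to this one by rescaling. For a law $q$ on $\mathbb R^d$ with finite second moment, write

$$q_t=q*\mathcal N(0,t^2I_d),\qquad s^q_t=\nabla\log q_t,\qquad \hat x^q_t(x)=x+t^2s^q_t(x).$$

Our targets are

$$p=\nu*\mathcal N(0,\rho^2I_d),\qquad S=\operatorname{supp}\nu\subset\{|y|\le R\},$$

with $\rho>0$ except where stated. Put $\rho_t^2=\rho^2+t^2$. Let $\bar y_t(x)$ be the posterior mean of $Y\sim\nu$ given $Y+\rho_tZ=x$, where $Z$ always denotes an independent standard Gaussian. Then

$$s^p_t(x)=\frac{\bar y_t(x)-x}{\rho_t^2},\qquad |\bar y_t|\le R. \tag{1}$$

There are two ways to couple $X_0\sim q$ with $X_t\sim q_t$. The *Gaussian coupling* is $X_t=X_0+tZ$. In the *probability-flow coupling*, $X_t$ solves the PF-ODE $\dot X_t=-t\,s^q_t(X_t)$ (Song et al., 2021; Kim & Milman, 2012). We denote its flow map by $\Phi^q$. Write $\|\cdot\|_m$ for the $L^m$ norm.

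**Lemma 1.** *For either coupling, every $q$, and every $m\ge2$,*

$$\|t\,s^q_t(X_t)\|_m\le\sqrt{dm},\qquad \|X_t-X_0\|_m\le t\sqrt{dm},\qquad \|\hat x^q_t(X_t)\|_m\le\|X_0\|_m .$$

The first and third bounds involve only the marginal $q_t$. They follow from Jensen's inequality and Tweedie's formulas $-t\,s_t^q(x)=\mathbb E[Z\mid X_0+tZ=x]$ and $\hat x_t^q(x)=\mathbb E[X_0\mid X_0+tZ=x]$. For the probability-flow coupling, the second follows by integrating the first.

### 2.2 The three flows

A *weighting* is a measure $\mu$ on $(0,1]$ with total mass at most one. The mass constraint fixes the unit of time. VSD and PFD use the field

$$v[q](x)=\int t\,\mathbb E\big[s^p_t(X_t)-s^q_t(X_t)\,\big|\,X_0=x\big]\,\mu(dt), \tag{2}$$

with the Gaussian and the probability-flow coupling, respectively. DB uses the probability-flow coupling and

$$v[q](x)=\int_0^1\mathbb E\big[\Phi^p_{t\to0}(X_t)\,\big|\,X_0=x\big]\,dt-x . \tag{3}$$

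When the PF-ODE has a unique solution from time $0$, we have $X_t=\Phi^q_{0\to t}(X_0)$, and the conditional expectations in PFD and DB can be omitted.

Dropping the Jacobian from (3) gives (2) with $\mu(dt)=(1-t)\,dt$. We call a weighting *positive at zero* if, like this one, it has a continuous density $\mu'$ on $[0,1]$ with $\mu'(0)>0$.

Superscripts denote optimization time. A *solution* is a process $\theta^\tau$ in a Euclidean space, with absolutely continuous paths and locally square-integrable velocity, such that

$$\frac{d\theta^\tau}{d\tau}=\mathbb E_\omega\Big[J(\theta^\tau,\omega)^{\top}v[q^\tau]\big(g(\theta^\tau,\omega)\big)\Big],\qquad J=\frac{\partial g}{\partial\theta}.$$

Here $q^\tau$ is the law of $X^\tau=g(\theta^\tau,\omega)$, and $q^0$ is assumed to have a finite fourth moment. Our bounds hold for every solution, so uniqueness is not needed. Appendix E proves existence for the identity forward model.

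## 3 Analysis of VSD and PFD

### 3.1 VSD and PFD keep their initial weights

At low noise, the denoiser acts as a projection onto the data support (Permenter & Yuan, 2024). This suggests the loss

$$\mathcal L(\theta)=\tfrac12\,\mathbb E_\omega\operatorname{dist}\big(g(\theta,\omega),S\big)^2,$$

which depends on $\nu$ only through $S$. To describe its basins without assuming differentiability, let

$$N_\eta(x)=\{y\in S:|x-y|\le\operatorname{dist}(x,S)+\eta\},$$

and for a $C^1$ function $\phi$ of the parameters, let

$$H_\eta(\theta)=\mathbb E_\omega\max_{y\in N_\eta(g(\theta,\omega))}\big\langle J(\theta,\omega)\nabla\phi(\theta),\,y-g(\theta,\omega)\big\rangle .$$

We call $\{\phi\le0\}$ a *trap* if it is compact and $H_0<0$ on $\{\phi=0\}$. When nearest points are unique for almost every $\omega$, we have $H_0=-\langle\nabla\phi,\nabla\mathcal L\rangle$. A trap is then a region on whose boundary gradient descent on $\mathcal L$ points strictly inward.

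**Theorem 1.** *Let $\mu$ be positive at zero, and assume one of the following:*

1. *$g$ is bounded and $C^1$ in $\theta$, and $J$ is bounded;*
2. *$g$ is the identity and $q^0$ is sub-Gaussian.*

*Fix $\nu$, the initial law, a trap $\{\phi\le0\}$, and $\delta>0$. There is $\alpha>0$ such that, for all sufficiently small $\rho$, every solution of VSD or PFD satisfies*

$$\mathbb P\Big(\phi(\theta^0)<0\ \text{ and }\ \phi(\theta^\tau)\ge0\text{ for some }\tau\le\exp(\rho^{-\alpha})\Big)\le\delta .$$

The reason is an imbalance between noise levels. Split (2) at $t_0=\rho^\beta$. The levels below $t_0$ pull each rendering towards $S$ with strength proportional to $(1-\beta)\log(1/\rho)$. The levels above $t_0$, which carry the information about mode weights, have strength proportional to $\beta\log(1/\rho)$. The remaining force is the repulsion between particles at low noise. By Lemma 1, it is sub-Gaussian at scale $t_0$, whatever the ensemble does. Only an exponentially small fraction of the particles can therefore resist the pull.

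For mixtures, this determines the law that the two methods produce.

**Corollary 2.** *Let $\mu$ be positive at zero and $g$ the identity. Let $\nu=\sum_{k=1}^n\pi_k\delta_{y_k}$ with all $\pi_k>0$, and let $V_k$ be the open Voronoi cell of $y_k$. Let $q^0$ be sub-Gaussian with a density. For every $\delta>0$ there is $\alpha>0$ such that, for all sufficiently small $\rho$, both VSD and PFD satisfy*

$$W_1\Big(q^\tau,\ \sum_k q^0(V_k)\,\delta_{y_k}\Big)\le\delta\qquad\text{for }1\le\tau\le\exp(\rho^{-\alpha}).$$

*With probability at least $1-\delta$, a particle stays in its initial cell up to time $\exp(\rho^{-\alpha})$.*

The target weights $\pi_k$ do not appear in the conclusion. The particles find the modes, but their proportions are those of the initialization.

### 3.2 No fixed weighting makes VSD polynomial

Since the low noise levels create the traps, one might give them less weight. For VSD, this does not restore polynomial time.

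Let $d=1$, let $g$ be the identity, and fix $0<R\le1/64$. A *$\delta$-instance* consists of a target whose $\nu$ has at most two atoms and whose width satisfies $\delta\le\rho\le R$, together with a warm start $q^0\le2p$. Let $T_\mu(\delta)$ be the supremum, over $\delta$-instances and solutions of VSD, of the first time at which $W_1(q^\tau,p)\le\delta$.

**Theorem 3.** *In this setting, the following hold.*

1. *For every weighting $\mu$ and every $K\ge1$,*
$$\limsup_{\delta\to0}\frac{\log T_\mu(\delta)}{\log^K(1/\delta)}=\infty .$$
2. *If $\mu(dt)=\gamma t^{\gamma-1}dt$ with $\gamma>0$, then $T_\mu(\delta)\ge\exp(\delta^{-\alpha})$ for some $\alpha>0$ and all small $\delta$.*
3. *If $\mu$ is positive at zero, there are $\delta_0,c>0$ with the following property. For every small $\rho$, some two-mode target of width $\rho$ and some warm start have $W_1(q^\tau,p)>\delta_0$ for all $\tau\le\exp(c/\rho^2)$.*
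4. *For every small $\delta$, there is a $\delta$-instance on which every time-dependent weighting $(\mu^\tau)$ supported in $[\delta,1]$ needs time at least $c\,\delta^{-1/2}$, where $c$ depends only on $R$.*

The first statement combines two obstructions. A weighting with very little mass near zero cannot remove fine oscillations. A weighting with more mass near zero holds the ensemble together and cannot discover a rare mode. The last statement covers annealing, even with a schedule chosen for the target.

## 4 Convergence of the Dual Bridge

In this section, $g$ is the identity. A full DB step at level $t$ sends $q$ to $(\Phi^p_{t\to0})_\#q_t$. This is the noise-then-denoise kernel of Restart sampling (Xu et al., 2023), which can move mass between modes. The DB flow, however, averages positions instead of laws. It is therefore nonlinear and does not directly inherit the contraction of that kernel. It also averages over arbitrarily small $t$, where the kernel barely mixes. Even so, on the line it converges at a universal rate.

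**Theorem 4.** *Let $d=1$ and $0\le\rho\le R\le1/64$ with $R>0$. Let $\nu$ be any probability measure on $[-R,R]$, and let $q^0$ be atomless. Then every solution of DB satisfies*

$$W_1(q^\tau,p)\le5\big(R+W_1(q^0,p)\big)\,e^{-\tau/3}\qquad\text{for all }\tau\ge0 .$$

The target may have atoms or disconnected support, and no isoperimetric constant appears. The condition on $R$ asks that the largest noise level dominate the data, as diffusion samplers also require. On every $\delta$-instance of Section 3.2, the theorem gives error $\delta$ by time $3\log(1/\delta)$.

The proof measures errors in quantile rank. Each bridge sends a particle to a target quantile whose rank is off by at most the Kolmogorov distance between $q_t$ and $p_t$. That distance is in turn bounded by a maximal function of past rank errors. Hardy's inequality then shows that this feedback is a contraction on average over $t$.

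**Higher dimensions.** Suppose that $p$ and $q^0$ are products in a common orthonormal basis, with factors as in Theorem 4. The PF-ODEs then act coordinatewise, so the product of the one-dimensional solutions solves DB and converges at the same rate. This covers two-component mixtures started from an isotropic Gaussian in any dimension, and product mixtures with $2^d$ modes.

Without product structure, we have a weaker statement. Let $\mathcal D(q)$ be the supremum of $\mathbb E_qf-\mathbb E_pf$ over convex $1$-Lipschitz functions $f$.

**Proposition 5.** *In any dimension, if $0<\rho\sqrt d\le R\le1/64$, every solution of DB satisfies*

$$\mathcal D(q^\tau)\le e^{-\tau/2}\,\mathcal D(q^0)+28R^{3/2}.$$

In particular, the mean becomes correct up to $O(R^{3/2})$, uniformly in $\rho$. For a mixture with affinely independent centers, scaled to radius $R$, wrong weights give an error of order $R$ in the mean. When $R$ is small, DB therefore cannot remain at the law of Corollary 2 unless its weights are nearly correct.

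**Comparison with VSD and PFD.** Take $R=1/64$, the weighting $(1-t)\,dt$, and

$$p=\tfrac14\,\mathcal N(-R,\rho^2)+\tfrac34\,\mathcal N(R,\rho^2),\qquad q^0=\mathcal N(0,1).$$

By Corollary 2 with $\delta=1/40$, VSD and PFD keep mass at least $19/40$ on the negative half-line. Comparing distribution functions on $[0,R]$ gives $W_1(q^\tau,p)>R/5$ for small $\rho$. For DB, Theorem 4 gives $W_1(q^\tau,p)\le5e^{-\tau/3}$. The times needed to reach error $R/5$ are therefore, for all small $\rho$:

| VSD | PFD | DB |
|---|---|---|
| at least $\exp(\rho^{-\alpha})$ | at least $\exp(\rho^{-\alpha})$ | at most $23$ |

The last two columns differ only by the Jacobian.

## 5 Conclusion

We showed that the ranking of distillation methods on Gaussians does not extend to mixtures. For weightings positive at zero, VSD and PFD keep the mode weights of their initialization for exponentially long times, and no fixed weighting makes VSD polynomial in the worst case. With a long enough noise range, the dual bridge converges in one dimension at a rate independent of the shape of the target. We have not settled whether DB converges for general targets in higher dimensions, or whether another weighting makes PFD polynomial. Learned scores and finite ensembles are also outside our analysis.

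## A Proof of Theorem 1 and Corollary 2

**A margin at the boundary.** The map $(\eta,x)\mapsto N_\eta(x)$ has closed graph and values in the compact set $S$. By Fatou's lemma, $H_\eta(\theta)$ is upper semicontinuous in $(\eta,\theta)$. Since the trap is compact, there are $\eta,\gamma>0$ such that

$$H_\eta\le-\gamma\quad\text{on }\{-\eta\le\phi\le0\}. \tag{4}$$

Decrease $\eta$ so that also $\mathbb P(-\eta<\phi(\theta^0)<0)\le\delta/3$.

**Decomposition of the field.** Fix $\beta\in(0,1/8]$, to be chosen below, and set

$$t_0=\rho^\beta,\qquad m_*=\rho^{-\beta},\qquad a=\int_0^{t_0}\frac{t\,\mu(dt)}{\rho_t^2},\qquad b=\int_{t_0}^1\frac{\mu(dt)}t .$$

In what follows, $C$ does not depend on $\beta$, $\rho$, or $m$. The notation $o(1)$ refers to $\rho\to0$, uniformly in $q$ and in $2\le m\le m_*$. We have $a\sim\mu'(0)(1-\beta)\log(1/\rho)$ and $b\sim\mu'(0)\beta\log(1/\rho)$, so $b\le2\beta a$ for small $\rho$.

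For $t\le t_0$, equation (1) gives

$$t(s^p_t-s^q_t)(X_t)=\frac t{\rho_t^2}\big(\bar y_t(X_t)-X_0\big)-\frac t{\rho_t^2}(X_t-X_0)-t\,s^q_t(X_t).$$

By Lemma 1, the last two terms each have $L^m$ norm at most $\sqrt{dm}$. Their integral over $t\le t_0$ has norm $O(t_0\sqrt{m_*})=o(1)$.

For $t>t_0$,

$$t(s^p_t-s^q_t)(X_t)=\frac1t\Big[\frac{t^2}{\rho_t^2}\,\bar y_t(X_t)+\frac{\rho^2}{\rho_t^2}X_t-\hat x^q_t(X_t)\Big].$$

The bracket has norm at most $R+2\|X_0\|_m+\rho\sqrt{dm}$.

Next we locate $\bar y_t(X_t)$. Put $\eta'=\eta/4$. By compactness, every ball of radius $\eta'$ centered in $S$ has $\nu$-mass at least some $c_0>0$. Comparing with the ball around a nearest point, the posterior at $x'$ gives mass at most $c_0^{-1}e^{-\eta'^2/\rho_t^2}$ to the complement of $N_{2\eta'}(x')$. If $|x'-x|\le\eta'$, then $N_{2\eta'}(x')\subset N_\eta(x)$. Hence, for all $x$ and $x'$,

$$\operatorname{dist}\big(\bar y_t(x'),\operatorname{conv}N_\eta(x)\big)\le2R\Big(c_0^{-1}e^{-\eta'^2/\rho_t^2}+\frac{|x'-x|}{\eta'}\Big).$$

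At $(x,x')=(X_0,X_t)$ with $t\le t_0$, the right-hand side is $o(1)$ in $L^m$.

Let $\tilde y(x)$ be the projection onto $\operatorname{conv}N_\eta(x)$ of the average

$$\frac1a\int_0^{t_0}\frac t{\rho_t^2}\,\mathbb E[\bar y_t(X_t)\mid X_0=x]\,\mu(dt).$$

Distance to a convex set is convex, so this projection changes the average by $o(1)$ in $L^m$. Collecting the terms, for small $\rho$,

$$v[q](x)=a\big(\tilde y(x)-x+\varepsilon(x)\big),\qquad \|\varepsilon(X_0)\|_m\le\beta\big(2R+1+4\|X_0\|_m\big). \tag{5}$$

**Moments.** In the first case of the theorem, $\|X^\tau\|_m\le C$.

In the second case, (1) and Lemma 1 give $|v[q](X)|\le C_\rho|X|+\zeta$, where $\|\zeta\|_m$ is bounded uniformly in $q$. Gronwall's inequality along each path shows that $\|X^\tau\|_m$ is locally bounded in $\tau$. Then (5) gives

$$\|X^\tau\|_m\le e^{-a\tau}\|X^0\|_m+\int_0^\tau ae^{-a(\tau-s)}\Big(C+\tfrac12\|X^s\|_m\Big)ds,$$

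and therefore $\|X^\tau\|_m\le C(1+\sqrt m\,e^{-a\tau/2})$.

Set $m(\tau)=\min(m_*,e^{a\tau}/\beta)$, and let $\varepsilon^\tau$ be the error in (5) for $q^\tau$. In both cases,

$$\|\varepsilon^\tau(X^\tau)\|_{m(\tau)}\le C\sqrt\beta . \tag{6}$$

**Escape.** Let $C_1$ bound $|J\nabla\phi|$ on the trap, and put $E^\tau=C_1\mathbb E_\omega|\varepsilon^\tau(g(\theta^\tau,\omega))|$. While $-\eta\le\phi(\theta^\tau)\le0$, equations (4) and (5) give

$$\frac d{d\tau}\phi(\theta^\tau)\le a(E^\tau-\gamma).$$

By (6), we can choose $\beta$ so that $\|E^\tau\|_{m(\tau)}\le\gamma/3$ and $\gamma\beta/\eta\le\delta/3$. Then

$$\mathbb E(E^\tau-\gamma)_+\le\gamma\,\mathbb E(E^\tau/\gamma)^{m(\tau)}\le\gamma e^{-m(\tau)}.$$

A path that starts in $\{\phi\le-\eta\}$ and reaches $\{\phi=0\}$ by time $T$ has $\int_0^Ta(E^\tau-\gamma)_+d\tau\ge\eta$. By Markov's inequality, this has probability at most

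$$\frac\gamma\eta\int_0^Tae^{-m(\tau)}d\tau\le\frac\gamma\eta\big(\beta+aTe^{-m_*}\big).$$

For $T=\exp(\rho^{-\beta/2})$ and small $\rho$, the bound is at most $2\delta/3$. This proves Theorem 1 with $\alpha=\beta/2$. ∎

**The corollary.** Fix $\delta'>0$. Choose compact convex sets $K_k\subset V_k$ containing $y_k$ with $q^0(\bigcup_kK_k)\ge1-\delta'$. Let $\phi_k=\operatorname{dist}(\cdot,K_k)^2-c$, with $c>0$ so small that $\{\phi_k\le0\}\subset V_k$. On $\{\phi_k=0\}$, convexity gives

$$H_0(x)=\langle\nabla\phi_k(x),y_k-x\rangle\le\phi_k(y_k)-\phi_k(x)=-c .$$

These sets are therefore traps.

Apply the proof above to all of them, with tolerance $\delta'$ and common $\eta$ and $\beta$. Take $\eta$ so small that $N_\eta=\{y_k\}$ on the $k$-th trap. Outside an event $\mathcal E$ of probability at most $(n+1)\delta'$, a particle stays in its initial cell $V_k$ and obeys $\dot X=a(y_k-X+\varepsilon)$. We also have $\|X^\tau\|_2\le C$ and $\|\varepsilon^\tau(X^\tau)\|_2\le C\beta$. With $k$ denoting the initial cell, it follows that for $1\le\tau\le T$,

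$$\mathbb E|X^\tau-y_k|\le C\big(e^{-a}+\beta+\sqrt{\mathbb P(\mathcal E)}\big).$$

The constant does not depend on $\delta'$. Choosing $\delta'$, then $\beta$, and then $\rho$ small finishes the proof. ∎

## B Proof of Theorem 3

Write $\Omega(t)=\mu((0,t])$. Constants in this appendix may depend on $R$.

**Lemma 2 (a rare mode).** *Let $\kappa,t_0\in(0,1/2]$ and $\rho\le R$, and take*

$$p=(1-\kappa)\,\mathcal N(0,\rho^2)+\kappa\,\mathcal N(R,\rho^2),\qquad q^0=\mathcal N(0,\rho^2)\le2p .$$

*Set*

$$a=\int_{(0,t_0]}\frac{t\,\mu(dt)}{\rho_t^2}-\int_{(t_0,1]}\frac{\rho^2\,\mu(dt)}{t\rho_t^2}.$$

*Suppose that $aR\ge224\sqrt\kappa$, and let $H=\frac1{2048}\big(aR/\Omega(t_0)\big)^2$. Then $W_1(q^\tau,p)>\kappa R/5$ for all $\tau<\frac R{32}(\kappa t_0^2e^H-1)$.*

*Proof.* Write $X=X^\tau$ and $q=q^\tau$. We have $\bar y_t=R\chi_t$, where $\chi_t$ is the posterior probability of the second mode. The VSD field is

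$$v(x)=-ax+f(x)+h(x)-M(x),$$

where

$$f(x)=\int\frac{tR}{\rho_t^2}\,\mathbb E\chi_t(x+tZ)\,\mu(dt),\qquad h(x)=-\int_{(0,t_0]}t\,\mathbb E s^q_t(x+tZ)\,\mu(dt),$$

$$M(x)=\int_{(t_0,1]}\mathbb E\hat x^q_t(x+tZ)\,\frac{\mu(dt)}t .$$

*Bounds on $f$ and $h$.* A probability is at most the square root of its odds. For $x\le R/8$, this gives

$$\mathbb E\chi_t(x+tZ)\le\sqrt{2\kappa}\,\exp\Big(\frac{Rx}{2\rho_t^2}-\frac{R^2}{4\rho_t^2}+\frac{R^2t^2}{8\rho_t^4}\Big)\le\sqrt{2\kappa}\,e^{-R^2/(16\rho_t^2)}.$$

Hence $f(x)\le\sqrt{2\kappa}\,\sup_z ze^{-z^2/16}\le3\sqrt\kappa$ for such $x$. By Tweedie's formula and Jensen's inequality, for $z\ge0$,

$$\mathbb E\big(h(X)-z\,\Omega(t_0)\big)_+\le\Omega(t_0)\,\mathbb E(Z-z)_+\le e^{-z^2/2}. \tag{7}$$

*Two moments.* The score $s^q_t$ has mean zero under $q_t$, and $f\ge0$. So

$$\frac d{d\tau}\mathbb EX\ge-\mathbb EX\int\frac{t\,\mu(dt)}{\rho_t^2},$$

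and thus $\mathbb EX\ge0$ at all times.

Next, $-\mathbb E[Xs^q_t(X+tZ)]=t^{-2}\,\mathbb E\operatorname{Var}(X\mid X+tZ)\le1$. With $V=\mathbb EX^2$, this gives

$$\frac12\frac{dV}{d\tau}\le\int t\Big(\frac{R\sqrt V-V}{\rho_t^2}+1\Big)\mu(dt).$$

The right-hand side is nonpositive when $V\ge4$, so $V\le4$ at all times. Consequently, $\mathbb EM(X)\ge0$ and $\|M(X)\|_2\le2/t_0$.

*The rightmost particles.* Put $\varsigma=\kappa t_0^2$. Let $A$ be an event of probability $\varsigma$ on which $X$ takes its largest values. The function $M$ is nondecreasing, since the derivative of $\hat x^q_t$ is a posterior variance divided by $t^2$. Therefore, on $A$,

$$M(X)\ge\mathbb E[M(X)\mid A^c]\ge-\frac{\|M(X)\|_2\sqrt\varsigma}{1-\varsigma}\ge-4\sqrt\kappa .$$

Choose a $C^1$ function $\psi$ that equals $0$ below $R/16$ and $1$ above $R/8$, with $0\le\psi'\le32/R$. Define

$$\Gamma(\tau)=\sup_{\mathbb P(A')=\varsigma}\mathbb E[\psi(X^\tau);A'].$$

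The supremum is attained at $A$. The curve $\tau\mapsto\psi(X^\tau)$ is absolutely continuous in $L^2$, so $\Gamma$ is absolutely continuous. Wherever both are differentiable, $\Gamma$ touches the function obtained by holding $A$ fixed, so their derivatives agree. Hence, for almost every $\tau$,

$$\Gamma'=\mathbb E[\psi'(X)v(X);A]\le\mathbb E\big[\psi'(X)\big(h(X)-aX+7\sqrt\kappa\big);A\big]. \tag{8}$$

Where $\psi'>0$, we have $-aX+7\sqrt\kappa\le-aR/32$. By (7), $\Gamma'\le(32/R)e^{-H}$. Since $a\le\Omega(t_0)/(2\rho)$, we also have $\Gamma(0)\le e^{-R^2/(512\rho^2)}\le e^{-H}$. Thus $\Gamma<\varsigma$ on the stated time interval.

Finally, $\Gamma<\varsigma$ implies $\mathbb P(X>R/8)<\varsigma\le\kappa/4$. Testing against $\min\big((x-R/8)_+,7R/8\big)$ gives

$$W_1(q^\tau,p)\ge\frac{7R}8\Big(\frac\kappa2-\frac\kappa4\Big)>\frac{\kappa R}5. \qquad ∎$$

The next lemma adapts the high-frequency obstruction that Stéphanovitch & Aamari (2026) use for drifting flows.

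**Lemma 3 (a fine oscillation).** *For $0<t\le R$,*

$$T_\mu(t^2/8)\ge\frac{t^4}{64\,\big(\Omega(t)+e^{-1/(2t^2)}\big)}.$$

*Proof.* Take $p=\mathcal N(0,R^2)$ and $q^0(x)=(1+\sin kx)\,p(x)$ with $k=t^{-2}$. Testing against $k^{-1}\sin kx$ gives $W_1(q^0,p)\ge t^2/4$.

Under $p$, the posterior at noise level $r$ is Gaussian with variance $R^2r^2/(R^2+r^2)$. Hence

$$D_{\rm KL}(q^0_r\|p_r)\le\chi^2(q^0_r\|p_r)\le\exp\Big(-\frac{k^2R^2r^2}{R^2+r^2}\Big).$$

For $r\ge t$, this is at most $e^{-1/(2t^2)}$. The energy $\mathcal F(q)=\int r\,D_{\rm KL}(q_r\|p_r)\,\mu(dr)$ therefore satisfies

$$\mathcal F(q^0)\le\Omega(t)+e^{-1/(2t^2)}.$$

For each $r>0$, the curve $q^\tau_r$ is absolutely continuous in $W_2$, and its relative Fisher information is locally bounded by Lemma 1. The chain rule for relative entropy (Ambrosio et al., 2008, Section 10.1.2 and Theorem 10.4.9) gives

$$\frac d{d\tau}D_{\rm KL}(q^\tau_r\|p_r)=\mathbb E\big[(s^{q^\tau}_r-s^p_r)(X^\tau+rZ)\,v(X^\tau)\big].$$

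Integrating against $r\,\mu(dr)$ and over time yields $\int_0^\tau\|v(X^s)\|_2^2\,ds\le\mathcal F(q^0)$. Hence $W_1(q^\tau,q^0)\le\sqrt{\tau\mathcal F(q^0)}$, and the claim follows. ∎

**Choice of parameters.** For small $t_0$ with $\ell=\mu((t_0/2,t_0])>0$, apply Lemma 2 with

$$\rho=\tfrac12t_0\sqrt\ell,\qquad \kappa=(\ell R/448)^2 .$$

Its hypothesis holds because

$$a\ge\frac\ell{2t_0}-\frac{\rho^2}{t_0^3}=\frac\ell{4t_0}\ge\frac\ell2 .$$

With $\delta=\min(\rho,\kappa R/5)$, we obtain

$$T_\mu(\delta)\ge\frac R{32}\bigg(\kappa t_0^2\exp\Big(\frac{c\,\ell^2}{t_0^2\,\Omega(t_0)^2}\Big)-1\bigg). \tag{9}$$

**Part 1.** Suppose that $\log T_\mu(\delta)\le C\log^K(1/\delta)$ for all small $\delta$. Lemma 3 then gives

$$\Omega(t)\ge\exp\big(-C'\log^K(1/t)\big)\quad\text{for all small }t.$$

Infinitely many $t_0=2^{-j}$ satisfy $\ell\ge\sqrt{t_0}\,\Omega(t_0)$. Otherwise $\Omega(2^{-j-1})\ge(1-2^{-j/2})\,\Omega(2^{-j})$ for all large $j$, and $\Omega(2^{-j})$ would not tend to zero.

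For these $t_0$, both $\kappa$ and $\delta$ are at least $\exp(-C''\log^K(1/t_0))$. By (9), $\log T_\mu(\delta)\ge c/t_0$ once $t_0$ is small. Our assumption bounds the same quantity by $O(\log^{K^2}(1/t_0))$, which is a contradiction.

**Part 2.** Here $\Omega(t_0)=t_0^\gamma$ and $\ell=(1-2^{-\gamma})t_0^\gamma$. For small $t_0$, the accuracy $\delta$ is a constant times a power of $t_0$, and (9) gives $T_\mu(\delta)\ge\exp(c/t_0^2)$.

**Part 3.** Use Lemma 2 with $t_0=2\rho$. As $\rho\to0$, we have $\Omega(t_0)=O(\rho)$ and

$$a\to\mu'(0)\Big(\int_0^2\frac{u\,du}{1+u^2}-\int_2^\infty\frac{du}{u(1+u^2)}\Big)=\mu'(0)\log2 .$$

So $\kappa$ can be held fixed, and $H\ge c/\rho^2$.

**Part 4.** Take the instance of Lemma 2 with $\rho=\delta$, $\kappa=5\delta/R$, and $t_0=\sqrt\kappa$. The derivation of (7) and (8) does not use the hypothesis on $a$, and it remains valid when the weighting depends on time.

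Since $\mu^\tau$ is supported in $[\rho,1]$ and $\rho\le\kappa$, we have $a\ge\Omega(t_0)/(2t_0)-\sqrt\kappa$. Equations (7) and (8) then give

$$\Gamma'\le\frac{32}R\big(8\sqrt\kappa\,\varsigma+e^{-c/\kappa}\big),\qquad \Gamma(0)\le e^{-c/\kappa},\qquad \varsigma=\kappa^2 .$$

For small $\delta$, it follows that $\Gamma<\varsigma$ up to time $R/(300\sqrt\kappa)$. Until then, $W_1(q^\tau,p)>\delta$. ∎

## C Proof of Theorem 4

**Quantile form.** Let $P$ and $P_t$ be the quantile functions of $p$ and $p_t$, and let $F_t$ be the distribution function of $p_t$. Define $Q^\tau$, $Q^\tau_t$, and $G^\tau_t$ in the same way for $q^\tau$.

Trajectories of a one-dimensional PF-ODE do not cross for $t>0$, so they preserve quantile rank. In particular, $\Phi^p_{t\to0}=P\circ F_t$, and $x+v[q](x)$ is nondecreasing in $x$.

It follows that $e^\tau|X^\tau-\tilde X^\tau|$ is nondecreasing for two independent copies of a solution. The copies start at different points almost surely, so they never meet. Thus $q^\tau$ stays atomless and each particle keeps its rank. For almost every $u\in(0,1)$,

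$$Q^\tau(u)=e^{-\tau}Q^0(u)+\int_0^\tau e^{-(\tau-s)}\int_0^1\Psi^s_t(u)\,dt\,ds,\qquad \Psi^s_t=P\circ F_t\circ Q^s_t . \tag{10}$$

Write $W(\tau)=W_1(q^\tau,p)=\|Q^\tau-P\|_1$ and $W_0=W(0)$. Convolution contracts $W_1$, so $\|Q^\tau_t-P_t\|_1\le W(\tau)$.

**Separating the Gaussian part.** Let $\mathsf N$ be the standard normal distribution function. If $F$ is the distribution function of a law convolved with $\mathcal N(0,\sigma^2)$, then $\mathsf N^{-1}\circ F$ is $1/\sigma$-Lipschitz (Salman et al., 2019). Indeed, $I=\mathsf N'\circ\mathsf N^{-1}$ is concave, and Jensen's inequality gives $F'\le I(F)/\sigma$.

Consequently, $B=P-\rho\,\mathsf N^{-1}$ is nondecreasing. By stochastic comparison with $\mathcal N(\pm R,\rho^2)$, it takes values in $[-R,R]$. Extend it by $-R$ on $(-\infty,0]$ and by $R$ on $[1,\infty)$. For $a\le a'$, we then have

$$\int_0^1\big(B(u+a')-B(u+a)\big)\,du\le2R(a'-a). \tag{11}$$

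Put $t_1=\rho^2/R$. Define $\delta^\tau_t=\sup_x|F_t(x)-G^\tau_t(x)|$ for $t>t_1$, and $\delta^\tau_t=0$ for $t\le t_1$. We claim that

$$\Psi^\tau_t(u)=\rho\,\mathsf N^{-1}(u)+B(\tilde u)+r^\tau_t(u),\qquad |\tilde u-u|\le\delta^\tau_t,\qquad \int_0^1\|r^\tau_t\|_1\,dt\le4\rho^{2/3}W(\tau). \tag{12}$$

For $t>t_1$, take $\tilde u=F_t(Q^\tau_t(u))$ and $r^\tau_t(u)=\rho\big(\mathsf N^{-1}(\tilde u)-\mathsf N^{-1}(u)\big)$. Since $u=F_t(P_t(u))$, the Lipschitz bound gives

$$\|r^\tau_t\|_1\le\frac{\rho}{\rho_t}W(\tau)\le\Big(\frac\rho t\Big)^{2/3}W(\tau).$$

For $t\le t_1$, take $\tilde u=u$. Since $(s^p_t)'\le R^2/\rho^4$, the map $\Phi^p_{t\to0}$ has Lipschitz constant at most $\exp(t^2R^2/(2\rho^4))\le2$. Hence $\|r^\tau_t\|_1\le2W(\tau)$.

The bound $2t_1+3\rho^{2/3}\le4\rho^{2/3}$ proves (12). When $\rho=0$, all these remainders vanish.

**Past rank errors.** Fix $\tau$. Define a random variable $A$ to be $0$ with probability $e^{-\tau}$, and otherwise to be $\delta^s_t$, where $(s,t)\in(0,\tau)\times(0,1)$ has density $e^{-(\tau-s)}$. Put $k(\tau)=e^{-\tau}$ and

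$$D(\tau)=\Big(\int_0^1(\delta^\tau_t)^{3/2}dt\Big)^{2/3},\qquad\text{so that}\qquad \mathbb EA^{3/2}=(k*D^{3/2})(\tau).$$

Substitute (12) and $Q^0=P+(Q^0-P)$ into (10). We get $Q^\tau=\rho\,\mathsf N^{-1}+\tilde B+r$, where

$$\mathbb EB(u-A)\le\tilde B(u)\le\mathbb EB(u+A),\qquad \|r\|_1\le e^{-\tau}W_0+4\rho^{2/3}(k*W)(\tau).$$

By (11) and $\rho^{2/3}\le1/16$,

$$W(\tau)\le e^{-\tau}W_0+\tfrac14(k*W)(\tau)+4R\,\|A\|_{3/2}. \tag{13}$$

**The new rank error.** Let $0\le a<1$. For $u<1-a$, the bounds above give $Q^\tau(u)\le P(u+a)+\tilde r(u)$, where

$$\tilde r(u)=|r(u)|+\mathbb E\big(B(u+A)-B(u+a)\big)_+,\qquad \|\tilde r\|_1\le\|r\|_1+2R\,\mathbb E(A-a)_+ .$$

Since $\mathsf N$ is $\frac12$-Lipschitz,

$$G^\tau_t(x)=\int_0^1\mathsf N\Big(\frac{x-Q^\tau(u)}t\Big)du\ge\int_a^1\mathsf N\Big(\frac{x-P(u)}t\Big)du-\frac{\|\tilde r\|_1}{2t}\ge F_t(x)-a-\frac{\|\tilde r\|_1}{2t}.$$

The opposite inequality is symmetric. Therefore

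$$\delta^\tau_t\le a+\frac Rt\,\mathbb E(A-a)_++\frac{\|r\|_1}{2t},$$

and this is trivially true for $a\ge1$ as well.

Let $A^*$ be the decreasing rearrangement of $A$, extended by zero beyond $1$, and let $A^{**}(x)=x^{-1}\int_0^xA^*$. With $a=A^*(t/R)$, the first two terms add up to $A^{**}(t/R)$. Using also $\delta^\tau_t\le1$,

$$\delta^\tau_t\le A^{**}(t/R)+\min\Big(1,\frac{e^{-\tau}W_0}{2t}\Big)+\frac{2\rho^{2/3}(k*W)(\tau)}t\,\mathbf 1_{\{t>t_1\}} .$$

We take the $L^{3/2}(dt)$ norm of each term.

- Hardy's inequality (Hardy et al., 1952, Theorem 327) states that $\|A^{**}\|_{L^{3/2}(0,\infty)}\le3\|A\|_{3/2}$. The first term thus has norm at most $3R^{2/3}\|A\|_{3/2}$.
- Since $\int_0^\infty\min(1,c/t)^{3/2}dt=3c$, the second has norm at most $2(e^{-\tau}W_0)^{2/3}$.
- The third is absent if $\rho=0$. Otherwise its norm is at most $2^{5/3}\rho^{2/3}t_1^{-1/3}(k*W)=2^{5/3}R^{1/3}(k*W)$.

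With $R\le1/64$, we obtain

$$D(\tau)\le\tfrac3{16}\|A\|_{3/2}+2W_0^{2/3}e^{-2\tau/3}+(k*W)(\tau). \tag{14}$$

**Closing the estimate.** Fix $T$, and let $\bar D$ and $\bar W$ be the suprema of $e^{\tau/3}D(\tau)$ and $e^{\tau/3}W(\tau)$ on $[0,T]$. Both are finite, and for $\tau\le T$,

$$(k*W)(\tau)\le1.5\,\bar We^{-\tau/3},\qquad \|A\|_{3/2}\le1.6\,\bar De^{-\tau/3}.$$

Equations (14) and (13) become

$$\bar D\le0.3\,\bar D+2W_0^{2/3}+1.5\,\bar W,\qquad \bar W\le W_0+0.375\,\bar W+6.4R\,\bar D .$$

The first gives $\bar D\le3W_0^{2/3}+2.2\,\bar W$. Substituting this into the second,

$$0.405\,\bar W\le W_0+1.2\,R^{1/3}W_0^{2/3}\le1.8\,W_0+0.4\,R .$$

Hence $\bar W\le5(R+W_0)$ for every $T$. ∎

## D Proof of Proposition 5

Along the PF-ODE of $p$, equation (1) gives $\frac d{dt}(x_t/\rho_t)=-t\,\bar y_t(x_t)/\rho_t^3$. Integrating,

$$\Phi^p_{t\to0}(x)=\frac\rho{\rho_t}\,x+b_t(x),\qquad |b_t|\le R. \tag{15}$$

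Let $f$ be $1$-Lipschitz and $W=W_1(q,p)$. By (15), $f\circ\Phi^p_{t\to0}$ is a $(\rho/\rho_t)$-Lipschitz function plus a function bounded by $R$. Also, $\mathrm{TV}(q_t,p_t)\le\min(1,W/(2t))$. Since $\Phi^p_{t\to0}$ sends $p_t$ to $p$,

$$\int_0^1\big(\mathbb E_{q_t}[f\circ\Phi^p_{t\to0}]-\mathbb E_pf\big)\,dt\le\int_0^1\Big(\sqrt{\rho/t}\;W+2R\sqrt{W/(2t)}\Big)dt\le\sqrt R\,(3W+2R).$$

Now $W\le\mathbb E_q|X|+\mathbb E_p|X|\le\mathcal D(q)+4R$. The right-hand side above is therefore at most $\frac12\mathcal D(q)+14R^{3/2}$.

Integrating (3) expresses $X^\tau$ as an average of $X^0$ and of past bridge endpoints. For convex $f$, Jensen's inequality then gives

$$\mathcal D(q^\tau)\le e^{-\tau}\mathcal D(q^0)+\int_0^\tau e^{-(\tau-s)}\Big(\tfrac12\mathcal D(q^s)+14R^{3/2}\Big)ds .$$

Gronwall's inequality completes the proof. ∎

## E Existence of Solutions

We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It states that a weakly continuous solution of the continuity equation, with velocity square-integrable over space and time, is the family of marginals of a process whose paths follow that velocity.

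Applied to $(q_t)_t$, whose velocity is bounded in $L^2$ by Tweedie's formula, it constructs the probability-flow coupling. The law of this coupling is unique, because the PF-ODE is smooth for $t>0$ and each path is determined by $X_1$.

Let $g$ be the identity and fix the weighting. By Lemma 1, (1), and (15), all three fields satisfy

$$\|v[q](X)\|_4\le C_p(1+\|X\|_4),\qquad X\sim q .$$

For DB with $d=1$ and $\rho=0$, use $|\Phi^p_{t\to0}|\le R$ in place of (15).

Next, the vector measure $v[q]\,q$ is weakly continuous in $q$. Suppose that $q^{(n)}\to q$ in $W_2$. The scores and their spatial derivatives converge locally uniformly on $(0,1]\times\mathbb R^d$. For either coupling, $(X^{(n)}_s,X^{(n)}_t)$ therefore converges in law to $(X_s,X_t)$ when $s,t>0$. The bound $\|X_s^{(n)}-X_0^{(n)}\|_2\le s\sqrt{2d}$ extends this to $s=0$.

The map $\Phi^p_{t\to0}$ is continuous when $\rho>0$. When $d=1$ and $\rho=0$, it is monotone and hence continuous $q_t$-almost everywhere. The integrands in (2) and (3) are bounded in $L^2$, uniformly in $n$ and $t$. Uniform integrability and dominated convergence now give the claimed continuity.

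Finally, consider the Euler polygons with step $1/n$. On bounded time intervals, they are uniformly bounded in $L^4$ and uniformly Lipschitz in $L^2$. By the Arzelà–Ascoli theorem, a subsequence of their laws converges in $W_2$, locally uniformly in $\tau$. By the continuity just proved, the limit solves

$$\partial_\tau q^\tau+\nabla\cdot\big(q^\tau v[q^\tau]\big)=0 .$$

The superposition principle gives a solution for all $\tau\ge0$. ∎
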